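# Sub-Gaussian Probes and Sharp Rates for Zeroth-Order Optimization under Hessian Trace-Norm Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-point zeroth-order method with Gaussian probes is known to converge at a dimension-free rate when the Hessian has trace norm at most $H$ at every point. Whether other probe distributions share this property was left open. We prove that every isotropic sub-Gaussian probe does, with no independence or symmetry required. For probes with i.i.d. coordinates, sub-Gaussianity is also necessary, and we determine the complexity of the constant-step method for every coordinate law. Reaching expected squared gradient norm $\epsilon$ from exact values takes $\Theta((K^2H+ML)\Delta/\epsilon)$ iterations, where $K^2$ is the optimal variance proxy, $M$ the fourth moment, $L$ the smoothness constant, and $\Delta$ the initial gap. We also improve the Gaussian guarantee itself. The cost of noise of size $\sigma$ falls from $H^3\sigma^2\Delta/\epsilon^3$ to $LH^2\sigma^2\Delta/\epsilon^3$, which is tight for the method, and any noise moment of order above two suffices. The upper bounds extend to Polyak–Łojasiewicz objectives.

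## 1 Introduction

Zeroth-order (ZO) methods choose a step by comparing function values along a random direction, called the probe. On an $L$-smooth function in dimension $d$, the classical analysis needs $\mathcal O(dL\Delta/\epsilon)$ values to bring the expected squared gradient norm below $\epsilon$ (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). The success of these methods on very large models (Malladi et al., 2023) has motivated bounds in which curvature takes the place of dimension.

Anonymous (2026) obtained such a bound assuming only that the Hessian has trace norm at most $H$ at each point. For Gaussian probes and centered noise with sixth moment at most $\sigma^6$, their iteration count is
$$
\mathcal O\Big(\frac{H\Delta}{\epsilon}+\frac{H^3\sigma^2\Delta}{\epsilon^3}\Big).\tag{1}
$$
Their proof uses rotation invariance and Gaussian integration by parts. It therefore does not cover sign, sparse, or low-rank probes, and they leave a theory of probe distributions as an open problem.

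Such a theory cannot be read off from quadratics, where only four moments of the probe matter. Under a pointwise condition, the Hessian encountered during a step may depend on the probe that produced the step. We show that the quantity controlling this interaction is the sub-Gaussian constant of the probe.

This paper makes three contributions.

- **All sub-Gaussian probes are dimension-free.** Every isotropic probe with a bounded sub-Gaussian constant attains (1). The noise needs a moment of any order $p>2$, and only a second moment if it is independent of the probe.
- **The exact cost of every i.i.d. probe.** With exact values, we prove matching upper and lower bounds of order $(K^2H+ML)\Delta/\epsilon$. A coordinate law that is not sub-Gaussian admits no dimension-free guarantee.
- **A faster Gaussian rate.** For Gaussian and spherical probes, we divide the noise term of (1) by the effective rank $H/L$, which can be as large as $d$. For Gaussian probes, no constant step size and radius give a better order in any parameter.

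## 2 Related Work

**Curvature conditions.** Yue et al. (2023) introduced $H$ as an effective dimension. Malladi et al. (2023) and Zhang et al. (2024) use an envelope, a single matrix dominating the Hessian on a region. Anonymous (2026) removed the envelope, and we keep their decomposition of one step into a linear part and a Taylor remainder. For exact values, Peng et al. (2026) prove that every randomized algorithm needs $\Omega(H\Delta/\epsilon)$ queries in high dimension. They also attain this order with a three-point method under a pointwise bound on the positive eigenvalues alone.

**Probe distributions and noise.** Sign probes go back to Spall (1992). Ye et al. (2025) obtain trace-dependent rates for batches of Gaussian, sign, and sparse probes by sketching a quadratic model. Akhavan et al. (2023) treat noisy values without a trace condition and allow uncentered noise that is independent of the probe. When $H=dL$, our noise term has their $d^2$ dependence, while (1) has $d^3$.

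**Sub-Gaussian comparison.** Strengthening Talagrand (1987) with an argument of J. Liu, van Handel (2025) showed that a sub-Gaussian vector is dominated in convex order by a multiple of a Gaussian vector. Hua et al. (2026) realized this domination by a coupling with strongly log-concave conditional laws, building on Song (2026). These are our main external tools. Chen & Sanz-Alonso (2026) have used convex domination to bound non-convex polynomials. We apply it to all functions with bounded Hessian trace norm. The resulting tail bound extends, up to constants, that of Hsu et al. (2012) for quadratic forms.

## 3 Preliminaries

This section describes the method and the conditions on the objective, the probe, and the noise.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm F},\|\cdot\|_*$ for the operator, Frobenius, and trace norms. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm. The vector $G$ is standard Gaussian. Positive constants $c,C$ are universal, $C_p$ depends only on $p$, and all may change between occurrences.

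### 3.1 Problem Setting and Algorithm

We minimize $f\in C^2(\mathbb R^d)$ using possibly noisy values.

**Algorithm 1 (Two-point method).** Fix $x_0$, a step size $h>0$, a radius $\nu>0$, and a random vector $u$. At iteration $t$, draw a fresh copy $u_t$ of $u$, observe $y_t^\pm=f(x_t\pm\nu u_t)+\varepsilon_t^\pm$, and set
$$
x_{t+1}=x_t-hD_tu_t,\qquad D_t:=\frac{y_t^+-y_t^-}{2\nu}.
$$

### 3.2 Assumptions

**Assumption 3.1 (Objective).** With $f^*:=\inf f$, we have $f(x_0)-f^*\le\Delta$. For constants $0<L\le H$ and all $x$,
$$
\|\nabla^2f(x)\|_{\rm op}\le L,\qquad \|\nabla^2f(x)\|_*\le H.
$$

The trace-norm bound always permits $L=H$, so introducing $L$ excludes no objective.

**Assumption 3.2 (Probe).** We have $\mathbb E[uu^\top]=I_d$ and $\mathbb Ee^{a^\top u}\le e^{K^2\|a\|^2/2}$ for all $a\in\mathbb R^d$.

This implies $\mathbb Eu=0$ and $K\ge1$. The fourth-moment constant $M:=\sup_{\|v\|=1}\mathbb E(v^\top u)^4$ lies in $[1,16K^4]$. We call $u$ a *Poincaré probe* if, in addition, $u$ and $-u$ have the same law and
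$$
\operatorname{Var}\chi(u)\le K^2\,\mathbb E\|\nabla\chi(u)\|^2\qquad\text{for all }\chi\in C^1(\mathbb R^d).\tag{2}
$$

**Assumption 3.3 (Noise).** Let $e_t:=(\varepsilon_t^+-\varepsilon_t^-)/2$. There are $p>2$ and $\sigma$-fields $\mathcal F_t$ such that $x_t$ is $\mathcal F_t$-measurable, $u_t$ is independent of $\mathcal F_t$, and
$$
\mathbb E[e_tu_t\mid\mathcal F_t]=0,\qquad \mathbb E\sigma_t^2\le\sigma^2,\quad\text{where }\sigma_t:=\mathbb E[|e_t|^p\mid\mathcal F_t]^{1/p}.
$$

The noise model of Anonymous (2026) satisfies this with $p=6$. If $u_t$ is independent of $(x_t,e_t)$, take $\mathcal F_t=\sigma(x_t,e_t)$. The assumption then reduces to $\mathbb Ee_t^2\le\sigma^2$.

## 4 Convergence Analysis

We give a stationarity bound, a linear rate, and the resulting iteration counts. Appendix A contains the proofs. Two constants determine the step size and the finite-difference error:
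$$
\Lambda:=\begin{cases}K^2H+ML&\text{for independent coordinates},\\ K^2(H+L\log M)&\text{otherwise},\end{cases}
\qquad
B:=\begin{cases}K^2\sqrt{LH}&\text{for a Poincaré probe},\\ K^2H&\text{otherwise}.\end{cases}
$$

**Theorem 4.1 (Stationarity with sub-Gaussian probes).** *Under Assumptions 3.1 to 3.3, for every $\nu>0$ and $0<h\le c/\Lambda$, Algorithm 1 satisfies*
$$
\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{hT}+2R,\qquad R:=C\nu^2B^2+C_pK^2Hh\frac{\sigma^2}{\nu^2}.
$$

The same residual $R$ appears under gradient domination.

**Assumption 4.2 (Polyak–Łojasiewicz condition).** For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

**Theorem 4.3 (Linear rate).** *If Assumption 4.2 is added to the hypotheses of Theorem 4.1, then*
$$
\mathbb E[f(x_t)-f^*]\le(1-\mu h)^t\Delta+R/\mu.
$$

**Corollary 4.4 (Iteration counts).** *The following bounds hold with constants depending only on $p$.*

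*(i) In Theorem 4.1, for $\epsilon\le L\Delta$, suitable $h,\nu$ give $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ with*
$$
T=\mathcal O\Big(\frac{\Lambda\Delta}{\epsilon}+\frac{K^2HB^2\sigma^2\Delta}{\epsilon^3}\Big).
$$

*(ii) In Theorem 4.3, for $\epsilon\le\Delta/2$, running the method in stages, each with its own $h,\nu$, gives $\mathbb E[f(x_T)-f^*]\le\epsilon$ with*
$$
T=\mathcal O\Big(\frac\Lambda\mu\log\frac\Delta\epsilon+\frac{K^2HB^2\sigma^2}{\mu^3\epsilon^2}\Big).
$$

**Remark 4.5 (Dependence on the probe).** If $K=\mathcal O(1)$, then $\Lambda=\Theta(H)$. By the lower bound of Peng et al. (2026), every such probe achieves the optimal order among all randomized algorithms for exact values in high dimension.

**Remark 4.6 (Comparison with Anonymous (2026)).** The Gaussian is a Poincaré probe with $K=1$. Its two iteration counts become
$$
\mathcal O\Big(\frac{H\Delta}{\epsilon}+\frac{LH^2\sigma^2\Delta}{\epsilon^3}\Big),\qquad
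\mathcal O\Big(\frac H\mu\log\frac\Delta\epsilon+\frac{LH^2\sigma^2}{\mu^3\epsilon^2}\Big).
$$
The noise terms improve on the earlier ones by factors $H/L$ and $(H/L)\log(\Delta/\epsilon)$, respectively. The earlier bounds have explicit numerical constants, which we do not track.

**Proof outline.** Let $\Phi$ be the first-order Taylor remainder of $f$ at the iterate. The central estimate is that, for any scalar $|\theta|\le1$, which may depend on $u$,
$$
P\big(|\Phi(\theta u)|>CK^2(H+Ls)\big)\le6e^{-s}\qquad(s\ge0).
$$
Convex-order comparison does not give this directly, because $\Phi$ is not convex. However, the Gaussian can be split into strongly log-concave pieces whose means approximate the law of a rescaled probe. On each piece, Itô's formula shows that Jensen's inequality for $\Phi$ fails by at most $H/2$. Gaussian tail bounds therefore transfer to the probe.

The improved noise term comes from interpolation. Gaussian smoothing at radius $\nu$ changes $f$ by at most $\nu^2H/2$ and its Hessian by at most $2L$. It therefore changes the gradient by only $\mathcal O(\nu\sqrt{LH})$.

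## 5 The Soft-Max Ramp: A Landscape That Detects the Probe

This section shows that the bounds above are sharp for Algorithm 1. Proofs are in Appendix B. We say that an instance *stalls until time $T$* if, starting from $x_0=0$, we have $\mathbb E\|\nabla f(x_t)\|^2>\epsilon$ for every integer $0\le t\le T$.

### 5.1 Construction

Let $r:=\lfloor H/L\rfloor$. For $z\in\mathbb R$ and $y_1,\dots,y_r\in\mathbb R^n$, define
$$
f=F\circ\psi,\qquad \psi(z,y):=\gamma z+a\sum_{k=1}^rS(\lambda y_k),\qquad S(v):=\log\frac1n\sum_{i=1}^nw(v_i).\tag{3}
$$
Here $F$ is a smooth ramp that is bounded below, and $w$ is a truncated hyperbolic cosine. The Hessian of $S$ has trace norm at most $3$ for every $n$. For large $n$, a step raises $S$ by roughly the log-moment-generating function of a probe coordinate. Once $h$ exceeds a multiple of $1/(K^2H)$, this rise cancels the progress along $z$.

**Theorem 5.1 (Lower bound for each probe law).** *Let $\xi\in\mathbb R^m$ be centered with identity covariance. Let $K_\xi,M_\xi\in[1,\infty]$ be its least sub-Gaussian constant and its fourth-moment constant. In dimensions divisible by $m$, let $u$ consist of independent copies of $\xi$.*

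*Fix finite $K\in[1,K_\xi]$ and $M\in[1,M_\xi]$, and let $0<L\le H$ and $0<\epsilon\le cL\Delta$. For all $h,\nu>0$, there are a dimension and an objective satisfying Assumption 3.1 that, with exact values, stalls until time*
$$
c\,(K^2H+ML)\Delta/\epsilon.
$$

Define the *dimension-free complexity* as the least $T$ for which one pair $(h,\nu)$ guarantees $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ on all admissible instances in all dimensions. For i.i.d. coordinates and exact values, Corollary 4.4 and Theorem 5.1 identify it as
$$
\Theta\big((K_\xi^2H+\mathbb E[\xi^4]\,L)\,\Delta/\epsilon\big).
$$
It is finite if and only if $\xi$ is sub-Gaussian. For blocks of size $m>1$, the two bounds agree within a factor $\mathcal O(1+(L/H)\log M_\xi)$.

For Gaussian probes, we can also match the noise term.

**Theorem 5.2 (Lower bound with noise).** *Let $u=G$, $0<L\le H$, $0<\epsilon\le cL\Delta$, and $\sigma\ge0$. For all $h,\nu>0$, some instance satisfying Assumptions 3.1 and 3.3 stalls until time*
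$$
c\Big(\frac{H\Delta}{\epsilon}+\frac{LH^2\sigma^2\Delta}{\epsilon^3}\Big).
$$

### 5.2 Comparison with Fixed Curvature

On a convex quadratic with Hessian $A$, an i.i.d. probe enters the descent estimate through
$$
\mathbb E[(g^\top u)^2u^\top Au]=\|g\|^2\operatorname{Tr}A+2g^\top Ag+(\mathbb E\xi^4-3)\sum_ig_i^2A_{ii}.
$$
The cost is then at most of order $(H+ML)\Delta/\epsilon$. The additional factor $K^2$ on $H$ is due to curvature that varies from point to point.

The table gives the dimension-free complexity with exact values, in units of $\Delta/\epsilon$ and up to universal constants. A masked probe keeps each coordinate independently with probability $\rho$ and rescales it by $\rho^{-1/2}$. Appendix C verifies the entries.

| Probe | Complexity |
|---|---|
| Gaussian, spherical, or random signs | $H$ |
| Masked Gaussian | $H/\rho$ |
| Masked signs | $\rho^{-1}\big(L+H/\log(e/\rho)\big)$ |
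| Independent $k\times k$ blocks $ab^\top$, with $a$ spherical and $b$ Gaussian | $kH$ |
| I.i.d. Laplace | $\infty$ |

## 6 Conclusion

Under a pointwise trace-norm bound, sub-Gaussian tails suffice for dimension-free two-point optimization, and they are necessary for i.i.d. probes. We determined the exact-value complexity of every i.i.d. probe and the noisy complexity of the Gaussian probe.

Our lower bounds concern Algorithm 1 with constant parameters and use very large dimensions. They do not exclude better bounds for a fixed moderate $d$. The sharp noise term for probes without a Poincaré inequality also remains open.

## A Proofs of Theorems 4.1 and 4.3

Write $X\preceq_{\rm cx}Y$ if $\mathbb E\chi(X)\le\mathbb E\chi(Y)$ for every convex $\chi:\mathbb R^d\to\mathbb R$. We use the following known results.

- **(F1)** There is a universal $c_0$ with the following property. If $X$ is centered and $P(|v^\top X|>s)\le2e^{-s^2/2}$ for all unit $v$ and $s\ge0$, then $X\preceq_{\rm cx}c_0G$ (van Handel, 2025, Theorem 1.1).
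- **(F2)** A probability measure with a log-concave density relative to the law of $G$ is the law of $\mathcal T(G)$ for a $1$-Lipschitz map $\mathcal T$ (Caffarelli, 2000).
- **(F3)** The vector $G$ satisfies (2) with $K=1$. If $\chi$ is $L$-Lipschitz, then $P(\chi(G)>\mathbb E\chi(G)+s)\le e^{-s^2/(2L^2)}$ for $s\ge0$ (Bakry et al., 2014).
- **(F4)** For $\chi\in C^1$ with $\chi(G)$ integrable, $\mathbb Ee^{\chi(G)-\mathbb E\chi(G)}\le\mathbb Ee^{\pi^2\|\nabla\chi(G)\|^2/8}$ (the Maurey–Pisier inequality; Pisier, 1986).

Let $\mathcal C$ be the class of $\phi\in C^2(\mathbb R^d)$ with $\phi(0)=0$, $\nabla\phi(0)=0$, and the two Hessian bounds of Assumption 3.1. For $\phi\in\mathcal C$, define
$$
\phi^\#(z):=\sup_y\big\{|\phi(z+y)|-L\|y\|^2\big\}.
$$
This function is lower semicontinuous. Its definition and $L$-smoothness give
$$
|\phi|\le\phi^\#\le|\phi|+\frac{\|\nabla\phi\|^2}{2L},\qquad|\phi(z+y)|\le\phi^\#(z)+L\|y\|^2.\tag{4}
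$$
For $b>0$, the rescaling $\phi_b(z):=\phi(bz)/b^2$ lies in $\mathcal C$, and $(\phi_b)^\#(z)=\phi^\#(bz)/b^2$.

The first lemma uses the martingale representation employed by Song (2026).

**Lemma A.1.** *Let $Y$ have a log-concave density relative to the law of $G$. If $\chi\in C^2$ and $\|\nabla^2\chi\|_*\le H$ everywhere, then $|\mathbb E\chi(Y)-\chi(\mathbb EY)|\le H/2$. Consequently, $\phi^\#(\mathbb EY)\le\mathbb E\phi^\#(Y)+H/2$ for $\phi\in\mathcal C$.*

*Proof.* By (F2), we may write $Y=\mathcal T(G_1)$ for a Brownian motion $(G_s)$. With $P_s$ the heat semigroup, put $Y_s:=(P_{1-s}\mathcal T)(G_s)$. This martingale runs from $\mathbb EY$ to $Y$. It satisfies $dY_s=A_s\,dG_s$, where $A_s$ is the Jacobian of the $1$-Lipschitz map $P_{1-s}\mathcal T$ at $G_s$. Thus $\|A_s\|_{\rm op}\le1$.

Since $\nabla\chi$ grows at most linearly, the stochastic integral in Itô's formula has mean zero, and
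$$
\mathbb E\chi(Y)-\chi(\mathbb EY)=\frac12\int_0^1\mathbb E\operatorname{Tr}\big(\nabla^2\chi(Y_s)A_sA_s^\top\big)\,ds.
$$
The trace is at most $H$ in absolute value. For the last claim, apply this to $\chi=\pm\phi(\cdot+y)-L\|y\|^2\le\phi^\#$ and take the supremum over $y$ and the sign. □

The next proof uses the soft-max decomposition of Hua et al. (2026, Proposition 3.3). An approximate version suffices, and we derive it directly.

**Lemma A.2 (Non-convex comparison).** *If $X\preceq_{\rm cx}G$, $\phi\in\mathcal C$, and $\lambda>0$, then*
$$
\mathbb Ee^{\lambda\phi^\#(X)}\le e^{\lambda H/2}\,\mathbb Ee^{\lambda\phi^\#(G)}.
$$

*Proof.* Suppose first that $X$ takes finitely many values $z_i$, with probabilities $p_i>0$. For $a_i\in\mathbb R$ and $b_i\in\mathbb R^d$, set
$$
J(a,b):=\mathbb E\log\sum_ie^{a_i+b_i^\top G}-\sum_ip_i(a_i+b_i^\top z_i).
$$
The first term is at least $\mathbb E\max_i(a_i+b_i^\top G)\ge\mathbb E\max_i(a_i+b_i^\top X)$, so $J\ge0$. At a minimizer of $J+\eta\|(a,b)\|^2$, we have $\|\nabla J\|\le2\sqrt{\eta J(0)}$. Hence there is a sequence along which $\nabla J\to0$.

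Along this sequence, put
$$
\pi_i(y):=\frac{e^{a_i+b_i^\top y}}{\sum_je^{a_j+b_j^\top y}},\qquad p_i':=\mathbb E\pi_i(G),\qquad z_i':=\frac{\mathbb E[G\pi_i(G)]}{p_i'}.
$$
The partial derivatives of $J$ are $p_i'-p_i$ and $p_i'z_i'-p_iz_i$. Therefore $p_i'\to p_i$ and $z_i'\to z_i$.

Each $\pi_i/p_i'$ is a log-concave density relative to the law of $G$, with mean $z_i'$. Lemma A.1 and Jensen's inequality give
$$
p_i'e^{\lambda\phi^\#(z_i')}\le e^{\lambda H/2}\,\mathbb E\big[\pi_i(G)e^{\lambda\phi^\#(G)}\big].
$$
Sum over $i$ and pass to the limit using lower semicontinuity.

For general $X$, take conditional expectations $X_n$ along finite $\sigma$-fields increasing to $\sigma(X)$. Then $X_n\preceq_{\rm cx}G$ and $X_n\to X$ almost surely. Lower semicontinuity and Fatou's lemma finish the proof. □

To estimate the Gaussian side, we use an interpolation of Landau–Kolmogorov type.

**Lemma A.3.** *Let $\phi\in\mathcal C$ and let $X$ satisfy (2). If $|\mathbb E\phi(x+X)-\phi(x)|\le A$ for all $x$, then*
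$$
\mathbb E\|\nabla\phi(X)\|^2\le4LA+K^2LH.
$$

*Proof.* The function $Q(x):=\mathbb E\phi(x+X)-\phi(x)$ is $2L$-smooth, and $\nabla Q(0)=\mathbb E\nabla\phi(X)$. For a unit vector $v$ and $s>0$, comparing $Q(sv)$ with $Q(-sv)$ gives $2s\,v^\top\nabla Q(0)\le2A+2Ls^2$. Optimizing over $s$ and $v$ gives $\|\mathbb E\nabla\phi(X)\|^2\le4LA$.

By (2), the variances of the coordinates of $\nabla\phi(X)$ sum to at most $K^2\mathbb E\|\nabla^2\phi(X)\|_{\rm F}^2\le K^2LH$. □

The next two lemmas use only the exponential bound in Assumption 3.2, not isotropy. In both, $\theta$ may depend arbitrarily on $u$. Put $\kappa:=c_0K$.

**Lemma A.4 (Exponential moment).** *If $\phi\in\mathcal C$ and $|\theta|\le b$ for a constant $b>0$, then*
$$
\mathbb E\exp\Big(\frac{\phi^\#(\theta u)}{8L\kappa^2b^2}-\frac HL\Big)\le6.
$$

*Proof. Step 1: The Gaussian estimate.* Let $N:=\|\nabla\phi(G)\|$. Lemmas A.1 and A.3 give $|\mathbb E\phi(G)|\le H/2$ and $\mathbb EN^2\le3LH$. Since $N$ is an $L$-Lipschitz function of $G$, (F3) shows that $V:=(N-\mathbb EN)_+$ satisfies $\mathbb Ee^{V^2/(4L^2)}\le2$. As $N^2\le6LH+2V^2$,
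$$
\mathbb Ee^{N^2/(8L^2)}\le2e^{3H/(4L)}.
$$
Applying (F4) to $\pm\phi/(4L)$, with $\pi^2\le16$, now gives $\mathbb Ee^{|\phi(G)|/(4L)}\le4e^{7H/(8L)}$. By (4) and Cauchy–Schwarz,
$$
\mathbb Ee^{\phi^\#(G)/(8L)}\le\sqrt8\,e^{13H/(16L)}.
$$

*Step 2: Transfer.* By Lemma A.2, $\mathbb Ee^{\phi^\#(X)/(8L)}\le3e^{H/L}$ whenever $X\preceq_{\rm cx}G$ and $\phi\in\mathcal C$. Let $\iota$ be an independent uniform sign and set $X:=\iota\theta u/(\kappa b)$. Then $c_0X$ is centered and $|v^\top c_0X|\le|v^\top u|/K$. Chernoff's bound and (F1) give $X\preceq_{\rm cx}G$. Apply the estimate to $\phi_{\kappa b}$ and restrict to $\{\iota=1\}$, which costs a factor of two. □

**Lemma A.5 (Unbounded radii).** *For $\phi\in\mathcal C$ and $b>0$,*
$$
\mathbb E\phi^\#(\theta u)\le CK^2\Big(Hb^2+H\,\mathbb E\theta^2+L\,\mathbb E\big[\theta^2\log_+(|\theta|/b)\big]\Big).\tag{5}
$$
*In particular, for $p>2$,*
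$$
\mathbb E\phi^\#(\theta u)\le C_pK^2H\|\theta\|_p^2.\tag{6}
$$

*Proof.* Let $b_j:=2^jb$, $E_0:=\{|\theta|\le b\}$, and $E_j:=\{b_{j-1}<|\theta|\le b_j\}$ for $j\ge1$. Let $Y_j$ be the exponent in Lemma A.4 for the radius $\theta\mathbf1_{E_j}$ and the bound $b_j$. Since $Y_j\le2j+e^{Y_j-2j}$,
$$
\mathbb E[\phi^\#(\theta u)\mathbf1_{E_j}]\le8\kappa^2b_j^2\big((H+2jL)P(E_j)+6Le^{-2j}\big).
$$
On $E_j$ with $j\ge1$, we have $b_j\le2|\theta|$ and $j\le1+\log_2(|\theta|/b)$. Also $\sum_j4^je^{-2j}<\infty$. Summing and using $L\le H$ proves (5). For (6), take $b=\|\theta\|_p$ and use $\log_+s\le s^{p-2}/(p-2)$. □

The main part of a step has a radius that is linear in the probe. For independent coordinates, we isolate the largest summand, in the spirit of Hoffmann-Jørgensen (1974).

**Lemma A.6 (Linear radii).** *Under Assumption 3.2, if $\phi\in\mathcal C$ and $|\theta|\le|a^\top u|$ for a fixed vector $a$, then $\mathbb E|\phi(\theta u)|\le C\Lambda\|a\|^2$.*

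*Proof.* By rescaling, assume $\|a\|=1$, and put $q:=a^\top u$. Jensen's inequality for the probability measure $q^2\,dP$ gives
$$
\mathbb E[q^2\log_+|q|]\le\tfrac12\mathbb E[q^2\log(1+q^2)]\le\tfrac12\log(1+M).
$$
Thus (5) with $b=1$ gives the bound $CK^2(H+L\log M)$.

Now suppose the coordinates are independent, and put $X_i:=a_iu_i$. For every $b\ge1$ and index set $I$,
$$
\Big\|\sum_{j\in I}X_j\mathbf1_{\{|X_j|\le b\}}\Big\|_4\le3b.\tag{7}
$$
Indeed, the mean of this sum has absolute value at most $\sum_j\mathbb EX_j^2/b\le1$. The centered summands are bounded by $2b$ and have total variance at most $1$, so their sum has fourth moment at most $3+4b^2$.

The events $E_0:=\{\max_j|X_j|\le1\}$ and $E_i:=\{\max_j|X_j|=|X_i|>1\}$ cover the sample space. Put $\theta_i:=\theta\mathbf1_{E_i}$. By (6) and (7), $\mathbb E|\phi(\theta_0u)|\le CK^2H$.

For $i\ge1$, condition on $u_i$. By (7) with $b=|X_i|$ and $I=\{j\ne i\}$, the conditional $L^4$ norm of $\theta_i$ is at most $4|X_i|$. Let $u^{(i)}$ be $u$ with its $i$-th entry set to zero. This vector is independent of $u_i$ and satisfies the exponential bound with the same $K$. Hence (4) and (6) give
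$$
\mathbb E\big[|\phi(\theta_iu)|\mid u_i\big]\le\mathbb E\big[\phi^\#(\theta_iu^{(i)})+L\theta_i^2u_i^2\mid u_i\big]\le Ca_i^2u_i^2(K^2H+Lu_i^2).
$$
Taking expectations and summing over $i$ gives $C(K^2H+ML)$. □

**Lemma A.7 (Finite-difference error).** *Under Assumption 3.2, every odd $\Psi\in\mathcal C$ satisfies $\|\Psi(u)\|_4\le CB$.*

*Proof.* Lemma A.4 gives $P(|\Psi(u)|>8\kappa^2(H+Ls))\le6e^{-s}$. Integrating yields $\|\Psi(u)\|_4\le CK^2H$.

Suppose now that $u$ is a Poincaré probe, and let $N:=\|\nabla\Psi(u)\|$. Apply (6) with $\theta=1$ to the Taylor remainder of $\Psi$ at an arbitrary point $x$. Since $\mathbb Eu=0$, this gives $|\mathbb E\Psi(x+u)-\Psi(x)|\le CK^2H$. Lemma A.3 then gives $\mathbb EN^2\le CK^2LH$. Applying (2) to $\|\nabla\Psi\|^2$,
$$
\mathbb EN^4\le(\mathbb EN^2)^2+4K^2L^2\,\mathbb EN^2\le C(K^2LH)^2.
$$
The $C^1$ function $\Psi|\Psi|$ is odd and so has mean zero. By (2), $\mathbb E\Psi(u)^4\le4K^2\mathbb E[\Psi(u)^2N^2]$. Cauchy–Schwarz gives
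$$
\|\Psi(u)\|_4\le2K\|N\|_4,\tag{8}
$$
which is at most $CK^2\sqrt{LH}$. □

**Proposition A.8 (One-step descent).** *Under the hypotheses of Theorem 4.1,*
$$
\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac h2\mathbb E\|\nabla f(x_t)\|^2+hR.\tag{9}
$$

*Proof.* Work conditionally on $\mathcal F_t$. Put $g:=\nabla f(x_t)$, $q:=g^\top u_t$, and
$$
\Phi(z):=f(x_t+z)-f(x_t)-g^\top z,\qquad\Psi(z):=\frac{\Phi(\nu z)-\Phi(-\nu z)}{2\nu^2}.
$$
Both functions lie in $\mathcal C$, and $\Psi$ is odd. With $\delta:=\nu\Psi(u_t)$,
$$
D_t=q+\delta+e_t/\nu,\qquad f(x_{t+1})=f(x_t)-hD_tq+\Phi(-hD_tu_t).
$$
Lemma A.7 gives $\|\delta\|_4\le C\nu B$. By isotropy and Assumption 3.3,
$$
\mathbb E[D_tq]\ge\|g\|^2-\|g\|\,\|\delta\|_2\ge\tfrac34\|g\|^2-C\nu^2B^2.
$$

Partition the sample space according to which of $|q|,|\delta|,|e_t|/\nu$ is largest. On each part, $|D_t|$ is at most three times that quantity. Use the radius $-hD_t$ times the indicator of the part, applying Lemma A.6 to the first part and (6) to the other two. This gives
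$$
\mathbb E|\Phi(-hD_tu_t)|\le Ch^2\Lambda\|g\|^2+Ch^2K^2H\nu^2B^2+C_ph^2K^2H\sigma_t^2/\nu^2.
$$
We have $hK^2H\le h\Lambda\le c$. For small $c$, the first term is therefore at most $h\|g\|^2/4$, and the second is at most $h\nu^2B^2$.

Combine the estimates and take total expectations. These are finite by induction, since $f\ge f^*$ and $\|\nabla f\|^2\le2L(f-f^*)$. □

*Proof of Theorem 4.1.* Add (9) over $t<T$ and divide by $hT/2$. □

*Proof of Theorem 4.3.* By (9) and Assumption 4.2, the expected gaps satisfy $\Delta_{t+1}\le(1-\mu h)\Delta_t+hR$. Since $\mu h\le1$, this recursion gives the claim. □

*Proof of Corollary 4.4.* For a target $\eta>0$ and a sufficiently small $c_p>0$, choose
$$
\nu^2=\frac{c\eta}{B^2},\qquad h=\min\Big\{\frac c\Lambda,\ \frac{c_p\eta^2}{K^2HB^2\sigma^2}\Big\},
$$
omitting the second entry if $\sigma=0$. Then $R\le\eta/4$.

For (i), take $\eta=\epsilon$ and $T=\lceil4\Delta/(h\epsilon)\rceil$.

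For (ii), let $\epsilon_k:=2^{-k}\Delta$. In stage $k$, take $\eta=\mu\epsilon_k$ and run $\lceil2/(\mu h)\rceil$ iterations. By the recursion above, an expected gap of at most $2\epsilon_k$ becomes at most $2e^{-2}\epsilon_k+\epsilon_k/4\le\epsilon_k$. Sum the stage lengths over $1\le k\le\lceil\log_2(\Delta/\epsilon)\rceil$. The noise contributions form a geometric series. □

## B Proofs of Theorems 5.1 and 5.2

Put $\gamma:=2\sqrt\epsilon$ and note that $r=\lfloor H/L\rfloor\ge H/(2L)$. Fix $F\in C^2(\mathbb R)$ with
$$
F=0\text{ on }(-\infty,-\Delta],\qquad F'=1\text{ on }[-\Delta/2,\infty),\qquad0\le F''\le4/\Delta.
$$
Then $F\ge0$, $0\le F'\le1$, and $F(0)\le\Delta$. Function values are exact unless stated otherwise.

**Lemma B.1 (Short steps).** *Let $\epsilon\le L\Delta/16$ and $\|v\|=1$. For any isotropic probe, $f(x):=F(\gamma v^\top x)$ satisfies Assumption 3.1 and stalls until time $\Delta/(16h\epsilon)$.*

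*Proof.* The Hessian has rank at most one and norm at most $16\epsilon/\Delta\le L$. Since $|D_t|\le\gamma|v^\top u_t|$, we have $\mathbb E|\gamma v^\top x_t|\le h\gamma^2t\le\Delta/4$. With probability at least $1/2$, therefore, $\gamma v^\top x_t\ge-\Delta/2$ and $\|\nabla f(x_t)\|^2=4\epsilon$. □

**Lemma B.2 (Long steps).** *In the setting of Theorem 5.1, there is a universal $C_1$ with the following property. If $h\ge C_1/(K^2H)$, then for every integer $T\ge1$, some objective satisfying Assumption 3.1 stalls until time $T$.*

*Proof. Step 1: A symmetric scalar probe.* Since $K/\sqrt2<K_\xi$, there are a unit vector $v$ and $s_0>0$ with $\mathbb Ee^{s_0v^\top\xi/\sqrt2}>e^{K^2s_0^2/8}$. For an independent copy $\xi'$, put $\zeta:=v^\top(\xi-\xi')/\sqrt2$. This variable is symmetric with variance one. Jensen's inequality in $\xi'$ gives $\mathbb E\cosh(s_0\zeta)>e^{K^2s_0^2/8}$.

Let $s:=\max\{s_0,1/K\}$ and $\beta:=K^2s^2/32$. Then
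$$
\mathbb E\cosh(s\zeta)\ge e^{2\beta},\tag{10}
$$
where the left side may be infinite. This is immediate if $s=s_0$. Otherwise, monotonicity of $(\cosh y-1)/y^2$ on $(0,\infty)$ gives $\mathbb E\cosh(s\zeta)\ge9/8\ge e^{1/16}$.

By the central limit theorem, some normalized sum $Z$ of finitely many copies of $\zeta$ has $\mathbb EZ^2=1$ and $P(|Z|<1/20)\le1/20$. Using disjoint pairs of blocks, we can realize the variables $(z,y_1,\dots,y_r)$ in (3) as orthonormal linear functionals of $x$. At time $t$, the probe then has component $Z_t\sim Z$ along $z$ and components $\zeta_{t,k}\in\mathbb R^n$ along $y_k$. The entries of the $\zeta_{t,k}$ are independent copies of $\zeta$.

*Step 2: The objective.* Set
$$
\lambda:=\frac{80s}{h\gamma},\qquad a:=\frac{28h\gamma^2}{r\beta}.
$$
Choose $\bar Z$ with $P(\max_{t<T}|Z_t|>\bar Z)\le1/10$, and let $A:=\max\{\lambda\nu,\,80s(\bar Z+1)\}$. By (10) and monotone convergence, there is a finite $b$ with
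$$
\mathbb E\big[\cosh(s\zeta)\mathbf1_{\{|\zeta|\le b\}}\big]\,P(|\zeta|\le b)^T\ge e^\beta.\tag{11}
$$
Take a bounded odd $\tau\in C^2(\mathbb R)$ that equals the identity on $[-AbT,AbT]$ and has $|\tau'|,|\tau''|\le1$. Let $w:=\cosh\circ\,\tau$. Then $w$ is even and bounded, with $w\ge w(0)=1$, $|w'|\le w$, and $|w''|\le2w$.

It follows that $\|\nabla S\|\le1$ and that
$$
\nabla^2S(y)=\operatorname{diag}\Big(\frac{w''(y_i)}{\sum_jw(y_j)}\Big)-\nabla S(y)\nabla S(y)^\top
$$
has trace norm at most $3$. Since $K^2s\ge1$, we have $a\lambda\le C\gamma/r$, and so $\|\nabla\psi\|^2\le C\epsilon$. Also $a\lambda^2\le C/(rK^2h)\le L/6$ when $C_1$ is large.

Now $\nabla^2f=F''\nabla\psi\nabla\psi^\top+F'\nabla^2\psi$. The first term has trace norm at most $C\epsilon/\Delta\le L/2$. The second is block diagonal, with $r$ blocks of trace norm at most $L/2$. Since $\psi(0)=0$, Assumption 3.1 holds for every $n$.

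*Step 3: The population soft-max.* For $\alpha\in[-A,A]^T$, let $W(\alpha):=\mathbb Ew(\sum_{j<T}\alpha_j\zeta_j)$, with independent copies $\zeta_j$ of $\zeta$. Changing the sign of an entry of $\alpha$ leaves $W$ unchanged.

Restricting to the event that all $|\zeta_j|\le b$ and using symmetry gives
$$
W(\alpha)\ge\prod_{j<T}\mathbb E\big[\cosh(\alpha_j\zeta)\mathbf1_{\{|\zeta|\le b\}}\big].
$$
Together with (11) and $W\ge1$, this yields
$$
\log W(\alpha)\ge\beta\,\#\{j:|\alpha_j|\ge s\}.\tag{12}
$$

*Step 4: A good event.* Let $\eta:=\min\{\Delta/2,\gamma\nu/80\}$. For $n$ large, each of the following events has probability at least $9/10$:

- $\max_{t<T}|Z_t|\le\bar Z$.
- $\sum_{j<t}Z_j^2\le10t$ for all $t$.
- For all $t$, at least $t/2$ of the indices $j<t$ have $|Z_j|\ge1/20$.
- $a\sum_k\sup_{\alpha\in[-A,A]^T}\big|S(\sum_j\alpha_j\zeta_{j,k})-\log W(\alpha)\big|\le\eta$.

The second and third follow from Doob's inequality, because sample means form a reverse martingale. The fourth is the uniform law of large numbers for a bounded continuous integrand on a compact parameter set, combined with $w\ge1$. We work on their intersection, which has probability at least $3/5$.

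*Step 5: The trajectory.* Put $\theta_j:=hD_j$. We prove by induction that, for $j<T$,
$$
h\gamma\big(|Z_j|/2-1/80\big)\le|\theta_j|\le h\gamma(|Z_j|+1).\tag{13}
$$
Suppose this holds for all $j<t$. Then $|\lambda\theta_j|\le A$, and $|\lambda\theta_j|\ge s$ whenever $|Z_j|\ge1/20$. Moreover,
$$
\gamma z_t=-\gamma\sum_{j<t}\theta_jZ_j\ge-(10+\sqrt{10})h\gamma^2t\ge-14h\gamma^2t.
$$
By (12), every $\alpha\in[-A,A]^T$ beginning with $-\lambda\theta_0,\dots,-\lambda\theta_{t-1}$ satisfies
$$
\gamma z_t+ar\log W(\alpha)\ge-14h\gamma^2t+ar\beta t/2=0.\tag{14}
$$
Taking the remaining entries to be zero gives $\psi(x_t)\ge-\eta$.

If $t<T$, take the next entry to be $\pm\lambda\nu$ instead. By sign invariance, both choices give the same value $Q\ge0$ on the left of (14). Hence $\psi(x_t\pm\nu u_t)$ is within $\eta$ of $Q\pm\gamma\nu Z_t$. For $Q\ge0$ and any real $y$,
$$
|y|\le|F(Q+y)-F(Q-y)|\le2|y|.
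$$
Since $F$ is $1$-Lipschitz, we obtain $\gamma|Z_t|/2-\eta/\nu\le|D_t|\le\gamma|Z_t|+\eta/\nu$. This proves (13) for $j=t$.

On the good event, we thus have $\psi(x_t)\ge-\Delta/2$ and $\partial_zf(x_t)=\gamma$ for all $t\le T$. Consequently $\mathbb E\|\nabla f(x_t)\|^2\ge\frac35\cdot4\epsilon>\epsilon$. □

*Proof of Theorem 5.1.* If $h\ge C_1/(K^2H)$, use Lemma B.2.

If $h\ge4/(ML)$, take $d=m$ and a unit vector $v$ with $\mathbb E(v^\top\xi)^4\ge M/2$. On $f(x)=\frac L2(v^\top x+\sqrt{2\Delta/L})^2$, each step multiplies the expected squared gradient norm by
$$
1-2hL+h^2L^2\,\mathbb E(v^\top\xi)^4\ge1.
$$
That expectation therefore stays at least $2L\Delta>\epsilon$.

In the remaining case, $h\le(C_1+4)/(K^2H+ML)$, and Lemma B.1 gives the claim. □

*Proof of Theorem 5.2.* Theorem 5.1 supplies the term $cH\Delta/\epsilon$. Since a maximum is at least half the sum, it suffices to prove the other term for $\sigma>0$. We work in dimension $r$.

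*Case 1: $hLr\ge2$ or $hLr\sigma^2\ge4\epsilon\nu^2$.* Take $f(x)=\frac L2\|x-x^*\|^2$ with $f(0)=\Delta$, and let the $e_t$ be independent uniform signs times $\sigma$. Then $U_t:=\mathbb E\|\nabla f(x_t)\|^2$ satisfies
$$
U_{t+1}=\big(1-2hL+(r+2)h^2L^2\big)U_t+h^2L^2r\sigma^2/\nu^2.
$$
The coefficient of $U_t$ is positive. Under either condition, $U_t\ge2\epsilon$ implies $U_{t+1}\ge2\epsilon$. Since $U_0=2L\Delta$, the instance stalls forever.

*Case 2: Case 1 fails and the radius is large.* Put $\ell:=L/6000$ and $\omega:=\ell\sqrt{r/(100\epsilon)}$, and suppose $\omega\nu\ge2$. With $b:=e^{-\omega^2\nu^2/2}\le1/2$, take exact values of
$$
f(x):=\sum_{i=1}^r\Big(\ell x_i^2+\frac{\ell}{\omega^2}\big(\sin(\omega x_i)-b\omega x_i\big)\Big).
$$
Then $\ell I\preceq\nabla^2f\preceq3\ell I$ and $5\sqrt\epsilon\le\|\nabla f(0)\|\le10\sqrt\epsilon$. Hence $f(0)-f^*\le50\epsilon/\ell\le\Delta$, and Assumption 3.1 holds.

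At a point $x$, write $D(u)$ for the central difference. The mean of $D(G)G$ is the gradient of $f_\nu:=\mathbb Ef(\cdot+\nu G)$. This function is $\ell$-strongly convex, and the choice of $b$ gives $\nabla f_\nu(0)=0$. Thus $x^\top\mathbb E[D(G)G]\ge\ell\|x\|^2$.

The function $D$ is odd, and its gradient $\frac12(\nabla f(x+\nu u)+\nabla f(x-\nu u))$ has norm at most $2\ell\|x\|+20\sqrt\epsilon$. The argument for (8) uses only oddness and (2), so it applies to $D$. With Cauchy–Schwarz, it gives
$$
\mathbb E\|D(G)G\|^2\le4(2\ell\|x\|+20\sqrt\epsilon)^2\sqrt{r(r+2)}\le3000r(\ell^2\|x\|^2+\epsilon).
$$
Since $hLr<2$, we have $3000rh\ell<1$. Therefore $V_t:=\ell^2\mathbb E\|x_t\|^2$ satisfies $V_{t+1}\le(1-h\ell)V_t+h\ell\epsilon$. As $V_0=0$, it follows that $V_t\le\epsilon$ for all $t$. By Minkowski's inequality,
$$
\big(\mathbb E\|\nabla f(x_t)\|^2\big)^{1/2}\ge\|\nabla f(0)\|-3\sqrt{V_t}\ge2\sqrt\epsilon.
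$$
This instance also stalls forever.

*Case 3: Neither case applies.* Then $\nu^2<400\epsilon/(r\ell^2)$, and
$$
h<\frac{4\epsilon\nu^2}{Lr\sigma^2}\le\frac{C\epsilon^2}{LH^2\sigma^2}.
$$
Lemma B.1 gives an instance that stalls until time $cLH^2\sigma^2\Delta/\epsilon^3$. □

## C Constants of the Example Probes

**Dense probes.** Gaussian and sign probes have $K=1$ and $M\le3$. If $u$ is uniform on the sphere of radius $\sqrt d$, then $G$ has the law of $\varrho u$ for an independent radius with $\mathbb E\varrho^2=1$. The even moments of $v^\top u$ are therefore at most the Gaussian ones. For $d\ge2$, the sphere has Poincaré constant $d/(d-1)$ (Bakry et al., 2014), so $u$ is a Poincaré probe with $K=\sqrt2$. The lower bound for the sphere in the table is that of Peng et al. (2026). The other lower bounds come from Theorem 5.1.

**Masked Gaussian.** Here $\mathbb Ee^{s\xi}=1-\rho+\rho e^{s^2/(2\rho)}$. Thus $K_\xi^2=1/\rho$ and $\mathbb E\xi^4=3/\rho$.

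**Masked signs.** Put $y:=s/\sqrt\rho$ and $l:=\log(e/\rho)$, so that $\log\mathbb Ee^{s\xi}=\log(1+\rho(\cosh y-1))$. For $|y|\ge l/2$, this is at most $|y|\le2y^2/l$. For $|y|\le l/2$, it is at most $\rho e^{l/2}y^2/2\le y^2/l$. At $y=2l$, it is at least $l$. Hence $1/(2\rho l)\le K_\xi^2\le4/(\rho l)$, while $\mathbb E\xi^4=1/\rho$.

**Rank-one blocks.** Let $a$ be uniform on the sphere of radius $\sqrt k$, and let $b$ be an independent standard Gaussian vector. For a matrix $V$,
$$
\mathbb Ee^{a^\top Vb}=\mathbb Ee^{\|V^\top a\|^2/2}\le e^{k\|V\|_{\rm F}^2/2}.
$$
Large multiples of a rank-one $V$ show that $K_\xi^2=k$. Also $\mathbb E(a^\top Vb)^4=3\mathbb E\|V^\top a\|^4\le9\|V\|_{\rm F}^4$. Concatenating independent blocks preserves $K$ and gives $M\le\max\{3,M_\xi\}\le9$.

**Laplace coordinates.** The moment generating function is infinite for large arguments, so $K_\xi=\infty$.
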